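# A SHORT PROOF OF YE'S NONDIFFERENTIABLE MULTIPLIER RULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye proved that a KKT condition in terms of the Michel–Penot subdifferential holds under each of nine constraint qualifications. Her theorem concerns problems with finitely many constraints on a Banach space, in which the objective and each binding constraint is differentiable in a suitable sense at the solution or Lipschitz near it. We give a short, self-contained proof of all nine cases. Each case takes one separation in the dual space, and three of them also take one application of Brouwer's theorem. Hadamard differentiability suffices wherever Fréchet differentiability was assumed. We also show that one implication used in the original proof can fail when an equality constraint is nondifferentiable. The new proof does not need it.

**Key words.** necessary optimality conditions, constraint qualifications, Michel–Penot subdifferentials, separation, Brouwer's fixed point theorem

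**AMS subject classifications.** 49J52, 90C30, 90C46

## 1. Introduction.

This paper is concerned with the existence of Lagrange multipliers, under various constraint qualifications (CQs), for the problem

$$\text{(P)}\qquad\begin{array}{ll}\min & f(x)\\ \text{s.t.} & g_i(x)\le 0,\quad i=1,\dots,I,\\ & h_j(x)=0,\quad j=1,\dots,J.\end{array}$$

The data are real-valued functions on a Banach space $X$, and either family of constraints may be empty. We write $\Omega$ for the feasible set. The constraint $g_i$ is *binding* at $\bar x\in\Omega$ if $i\in I(\bar x):=\{i:g_i(\bar x)=0\}$.

For continuously differentiable data the multiplier rule has very short proofs (see, e.g., [3, 6]). Smoothness has been relaxed in two directions. Halkin [7], Michel [12], Blot [2], and Yilmaz [17] ask for differentiability only at the solution. Ioffe [8] treats Lipschitz data by means of the Michel–Penot (M-P) subdifferential $\partial^\diamond$. Ye [15, 16] allows both kinds of functions in one problem. Our aim is a simpler proof of the main result of [16].

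**THEOREM 1.1** (nondifferentiable KKT condition). *Let $\bar x$ be a local optimal solution of* (P). *Number the CQs at $\bar x$ as follows:*

(1) *weak reverse convex,* (2) *weak Slater,* (3) *Arrow–Hurwicz–Uzawa* (*Definition* 3.3);

(4) *Zangwill* (*Definition* 3.2);

(5) *linear independence,* (6) *Slater,* (7) *Mangasarian–Fromovitz* (*Definition* 3.4);

(8) *Kuhn–Tucker,* (9) *Abadie* (*Definition* 3.2).

*Assume either that*

(a) *$f$ is Gâteaux differentiable at $\bar x$ or Lipschitz near $\bar x$, and one of* (1)–(4) *holds; or that*

(b) *$f$ is Hadamard differentiable at $\bar x$ or Lipschitz near $\bar x$, and one of* (1)–(9) *holds.*

*Then, for some nonnegative numbers $\alpha_i,\beta_j,\gamma_j$,*

$$0\in\partial^\diamond f(\bar x)+\sum_{i\in I(\bar x)}\alpha_i\partial^\diamond g_i(\bar x)+\sum_{j=1}^J\beta_j\partial^\diamond h_j(\bar x)-\sum_{j=1}^J\gamma_j\partial^\diamond h_j(\bar x).\tag{KKT}$$

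This contains [16, Theorem 1.1]. The only difference is that [16] requires Fréchet rather than Hadamard differentiability of $f$ in (b) and of the $h_j$ in (5)–(7).

The only earlier argument known to us that addresses all nine cases is the one in [16]. It reduces every CQ to (4) or (9), and it uses the following:

- a theorem of the alternative, proved by induction with the convex multiplier rule at each step;
- a proof that the cone generated by the subdifferentials of the constraints is closed under (7);
- Halkin's correction theorem, followed by an approximation of directions;
- the theorem that differentiable pseudoconvex functions are quasiconvex;
- the sum rule of convex analysis and the bipolar theorem.

Our proof uses none of these. Six of the nine CQs *assume* that the cone just mentioned is weak\* closed, so one can separate at once. For the other three, we put the subdifferentials of the inequality constraints on the compact side of the separation, together with that of $f$. What is left of the cone is a finite-dimensional subspace, which is automatically closed. In both situations the failure of (KKT) yields one direction, and we only need to find better feasible points near that direction:

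$$\begin{array}{l|l|l}\text{CQs}&\text{compact set}&\text{closed cone}\\ \hline (1)\text{–}(4),\ (8),\ (9)&\partial^\diamond f(\bar x)&\text{the cone assumed closed}\\ (5)\text{–}(7)&\operatorname{co}\big(\partial^\diamond f(\bar x)\cup\bigcup_{i\in I(\bar x)}\partial^\diamond g_i(\bar x)\big)&\operatorname{span}\{Dh_j(\bar x)\}\end{array}$$

The individual devices are classical. Treating the objective and the inequalities alike is the Fritz John approach [11], and tilting a direction by the vector supplied by a CQ is standard [10, 16]. The use of Brouwer's theorem for equality constraints goes back at least to Halkin [7]; see also [9].

The closest work is that of Michel [12] and Yilmaz [17]. They combine separation in the image space with a fixed point theorem, and Yilmaz obtains case (7) for Hadamard differentiable data. Blot [2] obtains that case for differentiable data in finite dimensions, using an implicit function theorem and Farkas' lemma. Bachir and Lyu [1] follow a similar route for Lipschitz inequalities and smooth equalities. These results do not cover the mixed assumptions or the full list of CQs.

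Our contribution is the short route to the whole theorem. It also closes a gap: [16] obtains case (3) from the implication (3) ⇒ (4), which is false in the stated generality (Example 4.1).

Section 2 contains the preliminaries, and section 3 the CQs and the proof of Theorem 1.1. Section 4, which the proof does not use, discusses the relationships between the CQs. As in [16], the dual space $X^*$ carries the weak\* topology, and "closed" and "compact" in $X^*$ refer to it. We write co for the convex hull, cl for the closure, and $B(v,\delta)$ for an open ball.

## 2. Preliminaries and preliminary results.

For $\varphi:X\to\mathbb R$, $\bar x\in X$, and $t>0$, put
$$q_t(v):=\frac{\varphi(\bar x+tv)-\varphi(\bar x)}{t}.$$

**DEFINITION 2.1** (derivatives). *The function $\varphi$ is Gâteaux differentiable at $\bar x$, with derivative $D\varphi(\bar x)\in X^*$, if $q_t(v)\to\langle D\varphi(\bar x),v\rangle$ as $t\downarrow0$ for every $v$. It is Hadamard differentiable at $\bar x$ if, moreover, $q_t(v')\to\langle D\varphi(\bar x),v\rangle$ as $t\downarrow0$ and $v'\to v$.*

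A Fréchet differentiable function is Hadamard differentiable.

**DEFINITION 2.2** (M-P subdifferential [13]). *Set*
$$\varphi^\diamond(\bar x;v):=\sup_{w\in X}\limsup_{t\downarrow0}\,[q_t(v+w)-q_t(w)],\qquad\partial^\diamond\varphi(\bar x):=\{\xi\in X^*:\langle\xi,\cdot\rangle\le\varphi^\diamond(\bar x;\cdot)\}.$$

When the base point is $\bar x$ we omit it and write $\varphi^\diamond(v)$, $\partial^\diamond\varphi$, and $D\varphi$.

**DEFINITION 2.3** (generalized convexity). *At $\bar x$, the function $\varphi$ is*

- *M-P pseudoconvex if $\varphi^\diamond(v)\ge0$ implies $\varphi(\bar x+v)\ge\varphi(\bar x)$;*
- *M-P pseudoconcave if $\varphi^\diamond(v)\le0$ implies $\varphi(\bar x+v)\le\varphi(\bar x)$;*
- *M-P pseudoaffine if it has both properties;*
- *quasiconvex if $\varphi(x)\le\varphi(\bar x)$ implies $\varphi\le\varphi(\bar x)$ on the segment $[\bar x,x]$;*
- *quasiaffine if $\varphi$ and $-\varphi$ are both quasiconvex.*

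Apart from Rolle's theorem, we rely only on the following textbook facts. For (F1)–(F3) see [14, Chapters 1 and 3].

**(F1)** (Hahn–Banach) A sublinear function $X\to\mathbb R$ has a linear minorant that agrees with it at any prescribed point.

**(F2)** Bounded closed subsets of $X^*$ are compact (Banach–Alaoglu), and finite-dimensional subspaces of $X^*$ are closed.

**(F3)** (Separation) If $K\subseteq X^*$ is nonempty, convex, and compact, $M\subseteq X^*$ is a closed convex cone, and $0\notin K+M$, then some $v\in X$ satisfies
$$\langle\xi,v\rangle<0\quad(\xi\in K),\qquad\langle\eta,v\rangle\le0\quad(\eta\in M).$$
This is strict separation of $K$ from $-M$: a linear functional that is bounded below on the cone $-M$ has infimum $0$ there.

**(F4)** (Brouwer [4]) A continuous map of a closed Euclidean ball into itself has a fixed point.

The next two statements are essentially known (cf. [13] and [7, 9], respectively). We prove them to keep the argument self-contained.

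**PROPOSITION 2.1.** *Let $\varphi$ be Gâteaux differentiable at $\bar x$ or Lipschitz near $\bar x$.*

(i) *The function $\varphi^\diamond$ is sublinear and continuous, the set $\partial^\diamond\varphi$ is nonempty, convex, and compact, and $\varphi^\diamond(v)=\max\{\langle\xi,v\rangle:\xi\in\partial^\diamond\varphi\}$. In the Gâteaux case $\partial^\diamond\varphi=\{D\varphi\}$.*

(ii) *If $\varphi^\diamond(v)<0$, then $\varphi(\bar x+tv)<\varphi(\bar x)$ for all small $t>0$.*

(iii) *If $\varphi^\diamond(v)<0$ and $\varphi$ is Hadamard differentiable at $\bar x$ or Lipschitz near $\bar x$, then there is $\delta>0$ such that $\varphi(\bar x+tv')<\varphi(\bar x)$ for $0<t<\delta$ and $v'\in B(v,\delta)$.*

*Proof.* In the Gâteaux case $\varphi^\diamond=\langle D\varphi,\cdot\rangle$. If $\varphi$ has Lipschitz constant $\ell$ near $\bar x$, then $|\varphi^\diamond(v)|\le\ell\|v\|$. Positive homogeneity follows from $q_t(sv)=s\,q_{st}(v)$ for $s>0$. Subadditivity follows by adding and subtracting $q_t(v_2+w)$ in $q_t(v_1+v_2+w)-q_t(w)$. In both cases $\varphi^\diamond$ is thus sublinear and bounded by a multiple of the norm, so it is continuous, and (F1) and (F2) give the rest of (i).

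Taking $w=0$ shows that $\limsup_{t\downarrow0}q_t(v)\le\varphi^\diamond(v)$, which gives (ii). It also gives (iii), because under either assumption there $q_t(v')-q_t(v)\to0$ as $t\downarrow0$ and $v'\to v$. □

**LEMMA 2.1.** *Let $h=(h_1,\dots,h_J)$ be continuous near $\bar x$ and Hadamard differentiable at $\bar x$, with $h(\bar x)=0$ and $Dh_1,\dots,Dh_J$ linearly independent. Let $Dh\,v=0$ and $\delta>0$. Then for every sufficiently small $t>0$ there is $v'\in B(v,\delta)$ with $h(\bar x+tv')=0$.*

*Proof.* We may assume $J\ge1$. The map $Dh:X\to\mathbb R^J$ is onto, so it has a linear right inverse $E$. Choose a closed ball $Y\subset\mathbb R^J$ about $0$, of positive radius, on which $\|Ey\|<\delta$. Put
$$\Phi_t(y):=y-\frac{h(\bar x+t(v+Ey))}{t},\qquad y\in Y.$$
As $t\downarrow0$ and $y'\to y$, we have $\Phi_t(y')\to y-Dh(v+Ey)=0$. Since $Y$ is compact, $\Phi_t\to0$ uniformly on $Y$. For small $t$, therefore, $\Phi_t$ maps $Y$ continuously into itself and has a fixed point $y$ by (F4). Take $v'=v+Ey$. □

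## 3. Constraint qualifications and the multiplier rule.

Fix $\bar x\in\Omega$. Every CQ below includes the assumption that each binding $g_i$ and each $h_j$ is Gâteaux differentiable at $\bar x$ or Lipschitz near $\bar x$.

Let $C\subseteq X^*$ be the convex cone, containing $0$, generated by the sets $\partial^\diamond g_i$ ($i\in I(\bar x)$) and $\pm\partial^\diamond h_j$ ($j=1,\dots,J$). Since these sets are convex, (KKT) says precisely that $0\in\partial^\diamond f+C$. We also put
$$\Lambda:=\{v\in X:\ g_i^\diamond(v)\le0\ \ (i\in I(\bar x)),\quad h_j^\diamond(v)=0\ \ (j=1,\dots,J)\}.$$

**DEFINITION 3.1** (cones of directions). *The cone of feasible directions, the cone of attainable directions, and the contingent cone at $\bar x$ are*
$$\begin{aligned}D_\Omega&:=\{v:\bar x+tv\in\Omega\text{ for all small }t>0\},\\A_\Omega&:=\{v:\operatorname{dist}(\bar x+tv,\Omega)/t\to0\text{ as }t\downarrow0\},\\T_\Omega&:=\{v:\bar x+t_nv_n\in\Omega\text{ for some sequences }t_n\downarrow0,\ v_n\to v\}.\end{aligned}$$

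**DEFINITION 3.2** (CQs (4), (8), (9)). *Suppose that $C$ is closed. The Zangwill CQ* (4), *the Kuhn–Tucker CQ* (8), *and the Abadie CQ* (9) *hold if $\Lambda$ is contained in $\operatorname{cl}D_\Omega$, in $A_\Omega$, and in $T_\Omega$, respectively.*

The two Slater CQs share the following condition.

**(S)** The binding $g_i$ are M-P pseudoconvex at $\bar x$, and some $\hat x\in X$ satisfies $g_i(\hat x)<0$ for $i\in I(\bar x)$ and $h_j(\hat x)=0$ for all $j$.

**DEFINITION 3.3** (CQs (1)–(3)). *Suppose that $C$ is closed and that the nonbinding $g_i$ are continuous at $\bar x$. Let $W$ be the set of $i\in I(\bar x)$ for which $g_i$ is not M-P pseudoconcave at $\bar x$.*

(1) *The weak reverse convex CQ holds if $W=\emptyset$ and the $h_j$ are M-P pseudoaffine at every point.*

(2) *The weak Slater CQ holds if* (S) *holds and the $h_j$ are continuous, Gâteaux differentiable, and M-P pseudoaffine at every point.*

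(3) *The Arrow–Hurwicz–Uzawa CQ holds if the $h_j$ are M-P pseudoaffine at $\bar x$ and some $u\in\Lambda$ satisfies $g_i^\diamond(u)<0$ for all $i\in W$.*

**DEFINITION 3.4** (CQs (5)–(7)). *Suppose that each binding $g_i$ is Hadamard differentiable at $\bar x$ or Lipschitz near $\bar x$, and that the nonbinding $g_i$ are continuous at $\bar x$. Suppose also that the $h_j$ are continuous near $\bar x$ and Hadamard differentiable at $\bar x$, with linearly independent derivatives.*

(5) *The linear independence CQ holds if, for every choice of $\xi_i\in\partial^\diamond g_i$, the family consisting of the $\xi_i$ $(i\in I(\bar x))$ and the $Dh_j$ is linearly independent.*

(6) *The Slater CQ holds if* (S) *holds and the $h_j$ are quasiaffine at $\bar x$.*

(7) *The Mangasarian–Fromovitz CQ holds if some $u\in\Lambda$ satisfies $g_i^\diamond(u)<0$ for all $i\in I(\bar x)$.*

*Proof of Theorem* 1.1. Suppose that $0\notin\partial^\diamond f+C$. We contradict local optimality by finding feasible points $x$ arbitrarily near $\bar x$ with $f(x)<f(\bar x)$.

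*Step* 1: *CQs* (1), (2), (6), (8) *are special cases of the others.* CQ (1) gives (3) with $u=0$, and (8) gives (9) because $A_\Omega\subseteq T_\Omega$.

Under (2) or (6), put $u=\hat x-\bar x$. Pseudoconvexity gives $g_i^\diamond(u)<0$ for $i\in I(\bar x)$. Moreover, each $h_j$ is constant on $[\bar x,\hat x]$. Under (6) this is quasiaffinity. Under (2), Rolle's theorem gives a point $z$ of the segment with $\langle Dh_j(z),u\rangle=0$, and pseudoaffinity at $z$ makes $h_j$ constant on $z+\mathbb Ru$. Hence $\langle Dh_j(\bar x),u\rangle=0$, so (2) gives (3) and (6) gives (7).

*Step* 2: *CQs* (3), (4), (9). Here $C$ is closed. Apply (F3) to $\partial^\diamond f$ and $C$. Since $C$ contains both $\partial^\diamond h_j$ and $-\partial^\diamond h_j$, Proposition 2.1(i) shows that the resulting $v$ satisfies
$$f^\diamond(v)<0,\qquad v\in\Lambda,\qquad\langle\eta,v\rangle=0\ \text{ for all }\eta\in\partial^\diamond h_j\text{ and all }j.\tag{3.1}$$

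Under (9) we are in case (b), and there are feasible points $\bar x+t_nv_n$ with $t_n\downarrow0$ and $v_n\to v$. By Proposition 2.1(iii) they are eventually better than $\bar x$.

Under (3) or (4) it suffices, by Proposition 2.1(ii), to find $w\in D_\Omega$ with $f^\diamond(w)<0$. Under (4) such a $w$ exists because $v\in\operatorname{cl}D_\Omega$ and $f^\diamond$ is continuous.

Under (3) take $w=v+\varepsilon u$, with $\varepsilon>0$ so small that $f^\diamond(w)<0$. The last part of (3.1) gives $h_j^\diamond(w)=\varepsilon h_j^\diamond(u)=0$. Together with the sublinearity of $g_i^\diamond$, this gives
$$w\in\Lambda,\qquad g_i^\diamond(w)<0\quad(i\in W).\tag{3.2}$$
For small $t>0$, the point $\bar x+tw$ then satisfies the equalities by pseudoaffinity. It satisfies the inequalities indexed by $W$ by Proposition 2.1(ii), the other binding ones by pseudoconcavity, and the nonbinding ones by continuity. Thus $w\in D_\Omega$.

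*Step* 3: *CQs* (5), (7). Let $L:=\operatorname{span}\{Dh_1,\dots,Dh_J\}$, a closed subspace contained in $C$. Let $K$ be the set of all convex combinations
$$\xi=\lambda_0\xi_0+\sum_{i\in I(\bar x)}\lambda_i\xi_i,\qquad\xi_0\in\partial^\diamond f,\quad\xi_i\in\partial^\diamond g_i.$$
It is convex, and it is compact as a continuous image of the product of a simplex and finitely many compact sets.

We claim that $0\notin K+L$. Otherwise some such $\xi$ lies in $L$. If $\lambda_0>0$, division by $\lambda_0$ gives $0\in\partial^\diamond f+C$, contrary to assumption. If $\lambda_0=0$, then $\xi\in L$ contradicts (5) directly. It also contradicts (7), since $\langle\xi,u\rangle<0$ while every element of $L$ vanishes at $u$.

Now (F3), applied to $K$ and $L$, gives $v$ with
$$f^\diamond(v)<0,\qquad g_i^\diamond(v)<0\quad(i\in I(\bar x)),\qquad Dh\,v=0.$$
By Proposition 2.1(iii) and the continuity of the nonbinding constraints, there is $\delta>0$ such that
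$$f(\bar x+tv')<f(\bar x),\qquad g_i(\bar x+tv')<0\quad(i=1,\dots,I)$$
whenever $0<t<\delta$ and $v'\in B(v,\delta)$. For every small $t$, Lemma 2.1 provides such a $v'$ with $h(\bar x+tv')=0$. These points are feasible, are better than $\bar x$, and tend to $\bar x$. □

*Remark* 3.1. The appeal to Brouwer's theorem is not a detour: any proof of Theorem 1.1, even in its Fréchet form, also proves (F4). The following argument may well be known.

Suppose that a continuous self-map of the closed unit ball of $\mathbb R^n$ has no fixed point. Composing it with the projection onto the ball gives a continuous $\Phi:\mathbb R^n\to\mathbb R^n$ with $|\Phi|\le1$ and no fixed point. On $\mathbb R\times\mathbb R^n$ define
$$h(s,y):=y-s^2\Phi(y/s^2)\quad(s\ne0),\qquad h(0,y):=y.$$
Since $|h(s,y)-y|\le s^2$, the map $h$ is continuous, and it has Fréchet derivative $(s,y)\mapsto y$ at the origin. The origin is its only zero, and hence minimizes $f(s,y)=s$ subject to $h=0$. CQ (5) holds there, but (KKT) fails.

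## 4. Relationships between the constraint qualifications.

The theorem in [16] is accompanied by a diagram of implications between the CQs. Step 1 established (1) ⇒ (3), (2) ⇒ (3), (6) ⇒ (7), and (8) ⇒ (9). The same tools give the remaining ones, although (3) ⇒ (4) needs an additional hypothesis.

**PROPOSITION 4.1.** *At any feasible point $\bar x$, we have* (1) ⇒ (4) ⇒ (8) *and* (5) ⇒ (7) ⇒ (8). *If the $h_j$ are Gâteaux differentiable at $\bar x$, then* (3) ⇒ (4). *In particular,* (2) ⇒ (4).

*Proof.* The functions $v\mapsto\operatorname{dist}(\bar x+tv,\Omega)/t$ are $1$-Lipschitz, so $A_\Omega$ is closed. It contains $D_\Omega$, and hence (4) ⇒ (8).

Step 2 showed that, under (3), every $w$ satisfying (3.2) lies in $D_\Omega$. Under (1) this covers all of $\Lambda$. Under (3) with Gâteaux differentiable $h_j$, it covers $v+\varepsilon u$ for all $v\in\Lambda$ and $\varepsilon>0$. In both cases (4) follows.

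Let $L$ be as in Step 3, and let $K_0:=\operatorname{co}\bigcup_{i\in I(\bar x)}\partial^\diamond g_i$, a compact set. Under (5) we have $0\notin K_0+L$, and (F3) gives the vector $u$ required in (7). If $I(\bar x)=\emptyset$, take $u=0$.

Finally assume (7). For $v\in\Lambda$ and $\varepsilon>0$, the last paragraph of Step 3, with $f$ omitted, applies to $v+\varepsilon u$ with $\delta$ arbitrarily small. Thus $v+\varepsilon u\in A_\Omega$, and so $v\in A_\Omega$.

It remains to see that $C$ is closed. If $I(\bar x)=\emptyset$, then $C=L$. Otherwise $C=\mathbb R_+K_0+L$. Let a net $s_a\xi_a+\eta_a$ of this form converge to $\zeta$. Since $\max_{\xi\in K_0}\langle\xi,u\rangle<0$, evaluation at $u$ shows that $s_a$ is eventually bounded. Along a subnet, $s_a\to s\ge0$ and $\xi_a\to\xi\in K_0$. Then $\eta_a\to\zeta-s\xi\in L$, so $\zeta\in C$. □

*Example* 4.1 (CQ (3) does not imply CQ (4)). Let $X=\mathbb R^2$ and $\bar x=0$, with one inequality and one equality constraint given by
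$$g(x)=x_1+x_2^2,\qquad h(x)=\max\{x_1,x_2\}.$$
The function $h$ is Lipschitz and sublinear, so $h^\diamond(v)=\sup_w[h(v+w)-h(w)]=h(v)$. Hence $h$ is M-P pseudoaffine at $0$. The set $\partial^\diamond h$ is the segment joining $(1,0)$ and $(0,1)$, so $C=\mathbb R^2$ is closed. The vector $u=(-1,0)$ satisfies $g^\diamond(u)=-1$ and $h^\diamond(u)=0$. Thus (3) holds.

On the other hand, $\Omega=T_\Omega=(-\infty,0]\times\{0\}$, while $(0,-1)\in\Lambda$. So (4), (8), and (9) all fail.

The example contradicts [16, Proposition 3.5] as stated. The reason is that $\Lambda$ need not be convex, so $v+\varepsilon u$ may leave $\Lambda$. This cannot happen in Step 2, because the direction in (3.1) is annihilated by every element of $\partial^\diamond h_j$. Case (3) of Theorem 1.1 therefore holds with no additional hypothesis.
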